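# Minimax Optimal Optimistic Mirror Descent for Sparse Errors and Changing Exp-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

An exp-concave loss is only guaranteed to be curved along its gradient. An optimistic learner pays for the errors of its gradient predictions, and these may point anywhere. We determine how these two kinds of easy data combine, for arbitrary predictions and for curvature that changes every round and is reported after the learner plays.

First we give an update rule, with closed-form tuning, whose regret depends on neither the dimension nor the size of the gradients. Under constant curvature its regret is a log-determinant of the prediction errors, so only the mispredicted directions count. Then we prove matching lower bounds, up to absolute constants, for every spectrum of errors and every division of that spectrum among curvature levels. They show that learning the curvature one step late can raise the minimax regret from $O(\log T)$ to $\Theta(T^{1/3})$. Finally we examine which of these gains survive a composite term.

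## 1 Introduction

Online Convex Optimization (OCO) with predictions is a game over a convex set $\Omega\subset\mathbb R^n$ of diameter $D$. In round $t$ the learner receives a prediction $\tilde g_t$ and plays $\hat x_t\in\Omega$. The adversary then chooses a convex loss $f_t$ and reveals a subgradient $g_t$ at $\hat x_t$. We write $e_t=g_t-\tilde g_t$ for the prediction error and $E=\sum_{t=1}^T e_te_t^\top$. The regret is
$$R(T)=\sum_{t=1}^T f_t(\hat x_t)-\inf_{x\in\Omega}\sum_{t=1}^T f_t(x).$$

Regret below the worst-case order $\sqrt T$ is possible with sparse gradients [9], accurate predictions [5, 13], or curved losses [2, 10]. Kamalaruban [11] asked what happens when these properties occur together. He combined predictions with sparsity, and with strong convexity that varies over time.

The harder case is that of $\beta_t$-convex losses, a class containing the exp-concave losses with bounded gradients. For this class, [11] proves bounds only without predictions and leaves open a near-optimal closed-form choice of the added regularization.

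The difficulty is a mismatch of directions. The standard analysis of an optimistic Newton step charges $e_t^\top A_t^{-1}e_t$ in round $t$, where $A_t\approx\lambda I+\sum_{s<t}\beta_sg_sg_s^\top$. This matrix need not grow in the directions of the errors.

The mismatch disappears when the prediction is the previous gradient. In this way [5] obtains regret $O(\frac n\beta\log V_T)$ for smooth losses with gradient variation $V_T$. The recent works [14, 15] reach the same rate without knowing $\beta$.

For arbitrary predictions, [4] bounds the regret against $x^*$ by $\tilde O\big((\operatorname{rank}(E)\sum_t\langle e_t,\hat x_t-x^*\rangle^2)^{1/2}\big)$. Curvature does not cancel this term, since it supplies $\sum_t\langle g_t,\hat x_t-x^*\rangle^2$ instead. Changing exp-concavity without predictions is studied in [12].

We show that the problem is governed by the quantity
$$\Phi=\min_{\Lambda\succeq0}\left\{D\sqrt{\sum_{t=1}^T e_t^\top(I+\beta_t\Lambda)^{-1}e_t}\;+\;\frac1{\beta_{\min}}\log\det(I+\beta_{\min}\Lambda)\right\}.\tag{1}$$
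Here $\beta_{\min}=\min_t\beta_t$, and the last term means $\operatorname{tr}\Lambda$ when $\beta_{\min}=0$. The matrix $\Lambda$ discounts errors made in curved rounds, at a price set by the flattest round.

Our contributions are the following.

- An update rule with regret $O(\gamma D+\Phi)$, where $\gamma$ bounds the errors and curvatures are capped at $1/(8\gamma D)$. It needs no advance knowledge of the curvature. If all $\beta_t\ge\beta$ and the errors span an unknown $k$-dimensional subspace, its regret is $O(\frac k\beta\log T)$, even for large gradients of full rank. Its tuning answers the question of [11] (Section 3).
- Matching lower bounds, and an exponential gap between curvature announced before and after the play (Section 4).
- A proof that a composite term can remove the benefit of intermittent curvature, and an algorithm that keeps the log-determinant bound under constant curvature and bounded gradients (Section 5).

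Two proofs are deferred to the appendix.

## 2 Notation and Background

The norm $\|\cdot\|$ is Euclidean, $\|x\|_A^2=x^\top Ax$, $[a]_+=\max(a,0)$, and $\lambda_{a:b}=\sum_{t=a}^b\lambda_t$. The set $\Omega$ is compact and convex. The learner knows $D>0$ and, as in [11], a number $\gamma>0$ with $\|e_t\|\le\gamma$ for all $t$.

A loss $f$ is *$\beta$-convex* if, for each $x\in\Omega$ and the subgradient $g$ reported at $x$,
$$f(u)\ge f(x)+\langle g,u-x\rangle+\beta\langle g,u-x\rangle^2\qquad\text{for all }u\in\Omega.\tag{2}$$
After playing, the learner is told a number $\beta_t\ge0$ for which $f_t$ is $\beta_t$-convex. This remains true when $\beta_t$ is lowered, so throughout we cap it at
$$\bar\beta=\frac1{8\gamma D}.$$

Section 3 uses curvature only through the next proposition. Its results therefore also hold for exp-concave losses with no gradient bound.

**Proposition 1.** *Suppose $f$ is $\beta$-convex, or $f$ is differentiable and convex with $\exp(-8\beta f)$ concave. Let $g$ be its subgradient or gradient at $x$. If $\langle g,x-u\rangle\le\rho$ and $2\beta\rho\le1$, then $f(x)-f(u)\le\rho-\beta\rho^2$.*

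For $\Lambda\succeq0$ define
$$V(\Lambda)=\sum_{t=1}^T\|e_t\|^2_{(I+\beta_t\Lambda)^{-1}},\qquad J_\beta(\Lambda)=\frac1\beta\log\det(I+\beta\Lambda),\qquad J_0(\Lambda)=\operatorname{tr}\Lambda.$$
The value $J_\beta(\Lambda)$ is nonincreasing in $\beta$, and $J_{\beta/2}(\Lambda)\le2J_\beta(\Lambda)$. We also apply $J_\beta$ to scalars.

We use three standard facts, valid for $X\succ0$, $Y\succeq0$ and $z\in\mathbb R^n$:
$$\log\det(X+zz^\top)-\log\det X=\log(1+\|z\|^2_{X^{-1}})\ge\|z\|^2_{(X+zz^\top)^{-1}},\tag{3}$$
$$X^{-1}-(X+zz^\top)^{-1}=\frac{X^{-1}zz^\top X^{-1}}{1+\|z\|_{X^{-1}}^2},\tag{4}$$
$$\operatorname{tr}\big(Y(X+Y)^{-1}\big)\le\log\det(X+Y)-\log\det X\le\operatorname{tr}(X^{-1}Y).\tag{5}$$

## 3 Curvature Adaptive Optimistic Mirror Descent with Two Metrics

Algorithm 1 makes two changes to the optimistic Newton step.

First, it removes from $g_t$ a component normal to $\Omega$ at $\hat x_t$, leaving a short vector $h_t$. Correcting gradients by normal vectors is a known device for linear regret [6, 7]. Proposition 1 lets us transfer the curvature from $g_t$ to $h_t$ as well.

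Second, it uses two metrics. The update step uses the curvature matrix $A_t$. The optimistic step uses a larger matrix $M_t$, which makes it cautious in directions where predictions have failed.

The added regularization follows the balancing idea of [2], in the proximal form of [8].

> **Algorithm 1: Optimistic Mirror Descent with Two Metrics**
>
> **Input:** $\gamma$, $D$.
>
> **Initialize:** $x_1\in\Omega$, $\lambda_0=\gamma/D$, $A_1=\lambda_0I$, $C_1=0$, and the *floor* $b=\bar\beta$.
>
> **For** $t=1,2,\dots$:
>
> 1. Set $M_t=A_t+C_t$. Find a saddle point $(\hat x_t,v_t)$ of
> $$\min_{x\in\Omega}\ \max_{\|v\|\le\gamma}\ \langle\tilde g_t-v,\,x-x_t\rangle-\tfrac12\|v\|^2_{M_t^{-1}}.\tag{6}$$
> 2. Play $\hat x_t$, observe $g_t$ and $\beta_t$, and set $h_t=e_t+v_t$.
> 3. Compute
> $$d_t=\|h_t\|^2_{A_t^{-1}}-\|h_t\|^2_{M_t^{-1}},\qquad c_t=\Big[\langle h_t,M_t^{-1}e_t\rangle-\tfrac12\|h_t\|^2_{M_t^{-1}}\Big]_+,\qquad\lambda_t=\frac{d_t+6c_t}{4D^2}.\tag{7}$$
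> 4. Set $A_{t+1}=A_t+\beta_th_th_t^\top+\lambda_tI$ and
> $$x_{t+1}=\arg\min_{x\in\Omega}\ \langle h_t,x\rangle+\|x-x_t\|^2_{A_{t+1}}.\tag{8}$$
> 5. If $\beta_t\ge b$, set $C_{t+1}=C_t+(b^2/\beta_t)e_te_t^\top$, with $0/0=0$. Otherwise set $b\leftarrow\beta_t/2$ and $C_{t+1}=0$.

The saddle point exists because (6) is a continuous convex-concave problem on compact convex sets. When neither constraint is active, $\hat x_t=x_t-M_t^{-1}\tilde g_t$ and $h_t=g_t$.

Since $\|h_t\|\le2\gamma$ and $M_t\succeq A_t\succeq\lambda_0I$, we have $d_t\ge0$ and
$$\beta_t\|h_t\|^2_{A_t^{-1}}\le\tfrac12,\qquad c_t\le\tfrac12\|e_t\|^2_{M_t^{-1}},\qquad0\le D^2\lambda_t\le2\gamma D.\tag{9}$$

**Lemma 2.** *For every $x^*\in\Omega$, Algorithm 1 satisfies*
$$f_t(\hat x_t)-f_t(x^*)\le\|x^*-x_t\|^2_{A_t}-\|x^*-x_{t+1}\|^2_{A_{t+1}}+2D^2\lambda_t.$$

*Proof.* Put $\rho=\langle h_t,\hat x_t-x^*\rangle$ and $a=\langle h_t,x_t-x^*\rangle$. Both have absolute value at most $2\gamma D$.

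The point $\hat x_t$ minimizes $\langle\tilde g_t-v_t,\cdot\rangle$ over $\Omega$, and $g_t=h_t+(\tilde g_t-v_t)$. Hence $\langle g_t,\hat x_t-x^*\rangle\le\rho$. Proposition 1 gives
$$f_t(\hat x_t)-f_t(x^*)\le\rho-\beta_t\rho^2=(a-\beta_ta^2)+\omega\,\langle h_t,\hat x_t-x_t\rangle,$$
where $\omega=1-\beta_t(a+\rho)\in[\frac12,\frac32]$.

The optimality of $v_t$ in (6) means that
$$\langle\hat x_t-x_t+M_t^{-1}v_t,\ v_t-v\rangle\le0\qquad\text{whenever }\|v\|\le\gamma.$$
Take $v=-e_t$ and substitute $v_t=h_t-e_t$. This gives
$$\langle h_t,\hat x_t-x_t\rangle\le\langle h_t,M_t^{-1}e_t\rangle-\|h_t\|^2_{M_t^{-1}}\le c_t-\tfrac12\|h_t\|^2_{M_t^{-1}}.$$
Therefore $\omega\langle h_t,\hat x_t-x_t\rangle\le\frac32c_t-\frac14\|h_t\|^2_{M_t^{-1}}$.

The optimality condition for (8) and Young's inequality give
$$a\le\|x^*-x_t\|^2_{A_{t+1}}-\|x^*-x_{t+1}\|^2_{A_{t+1}}+\tfrac14\|h_t\|^2_{A_{t+1}^{-1}}.$$
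Here $\|x^*-x_t\|^2_{A_{t+1}}\le\|x^*-x_t\|^2_{A_t}+\beta_ta^2+D^2\lambda_t$ and $A_{t+1}^{-1}\preceq A_t^{-1}$. Adding the estimates and using $\frac14d_t+\frac32c_t=D^2\lambda_t$ proves the lemma. ∎

It remains to bound $\sum_t\lambda_t$ in terms of the errors alone. This is the main step, and it is proved in the appendix. The cost $d_t$ of using two metrics is paid from the potential $\log\det M_t-\log\det A_t$, which only prediction errors can increase. The cost $c_t$ is controlled by telescoping $M_t^{-1}$.

**Lemma 3.** *Let $\Lambda\succeq0$ and $\lambda\ge\lambda_0$, and let $\tau\le T$ satisfy $\lambda_{0:\tau-1}\ge\lambda$. Then*
$$D^2\lambda_{\tau:T}\le\frac{16\,V(\Lambda)}\lambda+67\,J_{\beta_{\min}}(\Lambda).$$

**Theorem 4.** *For every $T$ and every $\Lambda\succeq0$, Algorithm 1 satisfies*
$$R(T)\le5\gamma D+16D\sqrt{V(\Lambda)}+134\,J_{\beta_{\min}}(\Lambda).$$
*In particular, $R(T)\le5\gamma D+134\,\Phi$.*

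*Proof.* Summing Lemma 2 gives $R(T)\le\gamma D+2D^2\lambda_{1:T}$.

Fix $\lambda\ge\lambda_0$. Let $\tau$ be the first round with $\lambda_{0:\tau-1}\ge\lambda$, or $T+1$ if there is none. By (9), $\lambda_{1:\tau-1}\le\lambda-\lambda_0+2\gamma/D$. Thus
$$R(T)\le5\gamma D+2(\lambda-\lambda_0)D^2+2D^2\lambda_{\tau:T}.\tag{10}$$
Now apply Lemma 3 with $\lambda=\lambda_0+4\sqrt{V(\Lambda)}/D$. ∎

The choice $\Lambda=0$ gives the usual optimistic bound for convex losses. The next corollary exploits sparsity, predictability and curvature at once. All implied constants in this paper are absolute.

**Corollary 5.** *If $\beta_t\ge\beta>0$ for all $t$, then*
$$R(T)=O\Big(\gamma D+\inf_{\lambda>0}\Big\{\lambda D^2+\frac1\beta\log\det\Big(I+\frac\beta\lambda E\Big)\Big\}\Big).$$
*Consequently,*
$$R(T)=O\Big(\frac1\beta+\frac1\beta\sum_{i=1}^n\log\Big(1+\beta^2D^2\sum_{t=1}^Te_{t,i}^2\Big)\Big).$$
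*If $E$ has rank $k\ge1$, then $R(T)=O\big(\frac k\beta\log(1+T/k)\big)$.*

*Proof.* Take $\Lambda=E/\lambda$. By (5), $V(\Lambda)\le\lambda J_\beta(\Lambda)$, so $D\sqrt{V(\Lambda)}\le\frac12\lambda D^2+\frac12J_\beta(\Lambda)$. This proves the first bound.

For the other two, put $\lambda=1/(\beta D^2)$ and recall that $\gamma D\le1/(8\beta)$. Then use Hadamard's inequality and the concavity of the logarithm, respectively. ∎

Curvature still helps when some rounds are flat. The quantity $D\operatorname{tr}E^{1/2}$ from the full-matrix bound of [11] then appears to the power $2/3$.

**Corollary 6.** *For any $\beta>0$, let $E_+=\sum_{t:\beta_t\ge\beta}e_te_t^\top$. Then*
$$R(T)=O\Big(\gamma D+\beta^{-1/3}\big(D\operatorname{tr}E_+^{1/2}\big)^{2/3}+D\sqrt{\textstyle\sum_{t:\beta_t<\beta}\|e_t\|^2}\Big).$$

*Proof.* For $\Lambda=aE_+^{1/2}$ we have
$$J_{\beta_{\min}}(\Lambda)\le a\operatorname{tr}E_+^{1/2},\qquad V(\Lambda)\le\frac{\operatorname{tr}E_+^{1/2}}{a\beta}+\sum_{t:\beta_t<\beta}\|e_t\|^2.$$
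Substitute these in Theorem 4 and optimize over $a>0$. ∎

Without predictions, the rule (7) competes with the best regularization chosen in hindsight. This is the closed-form tuning sought in [11], with a squared distance in place of the $1$-convex perturbation used there.

**Corollary 7.** *If $\tilde g_t=0$ for all $t$, then for all $\lambda_0^*>0$ and $\lambda_1^*,\dots,\lambda^*_T\ge0$,*
$$R(T)\le5\gamma D+2D^2\lambda^*_{0:T}+\frac94\sum_{t=1}^Tg_t^\top\Big(\lambda^*_{0:t}I+\sum_{s\le t}\beta_sg_sg_s^\top\Big)^{-1}g_t.$$

*Proof.* The only saddle point of (6) is $(x_t,0)$, so $h_t=e_t=g_t$. By (7), (4) and (9),
$$D^2\lambda_t\le\tfrac34\|g_t\|^2_{A_t^{-1}}\le\tfrac98\|g_t\|^2_{(A_t+\beta_tg_tg_t^\top)^{-1}}.$$
Apply (10) with $\lambda=\lambda_0+\lambda^*_{0:T}$. ∎

The prediction may also be a differentiable convex function $\tilde f_t$. Replace $\langle\tilde g_t,x-x_t\rangle$ by $\tilde f_t(x)$ in (6), and define $\tilde g_t=\nabla\tilde f_t(\hat x_t)$. The optimality conditions are unchanged, and so are all the bounds. With $\tilde f_t=f_{t-1}$, Corollary 5 becomes a gradient-variation bound with no smoothness constant.

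## 4 Matching Lower Bounds

A *profile* consists of a floor $\mu_0\ge0$, distinct curvature levels $\mu_1,\dots,\mu_m\in[\mu_0,\bar\beta]$, and error budgets $E_1,\dots,E_m\succeq0$. A play of the game is *admissible* if

- $\|e_t\|\le\gamma$ and $\beta_t\ge\mu_0$ in every round;
- every round with $e_t\ne0$ has $\beta_t\in\{\mu_1,\dots,\mu_m\}$;
- $\sum_{t:\beta_t=\mu_j}e_te_t^\top\preceq E_j$ for each $j$.

On admissible plays, $\Phi$ is at most
$$\Phi^*=\min_{\Lambda\succeq0}\Big\{D\sqrt{\textstyle\sum_j\operatorname{tr}\big(E_j(I+\mu_j\Lambda)^{-1}\big)}+J_{\mu_0}(\Lambda)\Big\}.$$

**Theorem 8.** *Let $\Omega$ be a Euclidean ball of diameter $D$, and let $E_1,\dots,E_m$ commute. For all sufficiently large $T$, the minimax regret over admissible plays is $\Theta(\Phi^*)$. The lower bound holds for randomized learners that know the profile and see each $f_t$ in full after playing.*

The hypothesis covers every single matrix $E_1$ and every system of per-coordinate budgets.

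The proof uses quadratic losses and a martingale comparator, in the spirit of the lower bounds of [1]. The new ingredient is a mixture of two outcomes. One is rare, correctly predicted and weakly curved. The other is frequent, mispredicted and strongly curved, but its gradient is so small that the curvature is of little use.

*Proof.* **Upper bound.** If $\Phi^*\ge\gamma D$, use Theorem 4.

Otherwise the minimizing $\Lambda$ has $J_{\bar\beta}(\Lambda)\le\gamma D$, so $I+\mu_j\Lambda\preceq e^{1/8}I$ for all $j$. Hence $\Phi^*\ge e^{-1/16}D(\sum_j\operatorname{tr}E_j)^{1/2}$. Optimistic gradient descent with a tuned step has regret at most $D(\sum_j\operatorname{tr}E_j)^{1/2}$ [5, 11, 13].

**Choice of scales.** Center $\Omega$ at the origin and work in a common orthonormal eigenbasis $u_1,\dots,u_n$, so that $E_j=\operatorname{diag}(E_{j,i})$. Discard the coordinates in which all budgets vanish. If none remain, then $\Phi^*=0$ and there is nothing to prove.

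Define
$$S_i(\ell)=\sum_j\frac{E_{j,i}}{1+\mu_j\ell}.$$
For $\lambda>0$, let $\ell_i$ be the smaller of $1/\mu_0$ and the positive solution of $S_i(\ell)=\lambda\ell$. Each $\ell_i$ is positive, continuous and nonincreasing in $\lambda$. We can therefore fix $\lambda$ so that
$$\lambda D^2=\sum_i\ell_i.$$
Put $N_i=S_i(\ell_i)/(\lambda\ell_i)\ge1$ and $U=\sum_i\ell_i\log(1+N_i)$.

We bound $\Phi^*$ using $\Lambda=\operatorname{diag}(\ell_iN_i)$.

- If $N_i=1$, then $S_i(\ell_iN_i)=\lambda\ell_i$ and $J_{\mu_0}(\ell_iN_i)\le\ell_i$.
- If $N_i>1$, then $\ell_i=1/\mu_0$ and $\mu_j\ell_i\ge1$ for all $j$. So $S_i(\ell_iN_i)\le2S_i(\ell_i)/N_i=2\lambda\ell_i$, and $J_{\mu_0}(\ell_iN_i)=\ell_i\log(1+N_i)$.

It follows that
$$\Phi^*\le\sqrt2\sum_i\ell_i+\frac U{\log2}\le4U.\tag{11}$$

**The schedule.** Fix a finite list of rounds, each with a coordinate $i_t$, a level $j_t$ and a size $\epsilon_t>0$, such that
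$$\epsilon_t^2\le\min\{\gamma^2/4,\ \lambda\ell_{i_t}\},\qquad\sum_{t:(i_t,j_t)=(i,j)}4\epsilon_t^2=E_{j,i}.$$
Any further rounds have zero loss and zero prediction. With $i=i_t$ and $j=j_t$, define
$$p_t=\frac1{1+\mu_j\ell_i},\qquad\sigma_t=p_t\epsilon_t^2,\qquad a_t=\lambda+\frac1{\ell_i}\sum_{s<t:\,i_s=i}\sigma_s.$$
Then $\sigma_t/\ell_i\le a_t$ and $\sum_{t:i_t=i}\sigma_t=\lambda\ell_iN_i/4$. Telescoping $\log a_t$ and $1/a_t$ along coordinate $i$ gives
$$\sum_{t:i_t=i}\frac{\sigma_t}{a_t}\ge\ell_i\log\Big(1+\frac{N_i}4\Big)\ge\frac{\ell_i}4\log(1+N_i),\qquad\sum_{s\ge t:\,i_s=i_t}\frac{\sigma_s}{a_s^2}\le\frac{2\ell_{i_t}}{a_t}.\tag{12}$$

**The adversary.** It maintains a point $\theta_t$, starting from $\theta_1=0$. A listed round $t$ is *active* if $\|\theta_t\|\le D/4$. In all other rounds, $f_t=0$, $\tilde g_t=0$, $\beta_t=\mu_0$ and $\theta_{t+1}=\theta_t$.

In an active round it announces $\tilde g_t=\epsilon_tu_i$. After seeing $\hat x_t$, it chooses one of
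$$\text{(A)}\ \ (g_t,\beta_t)=(\epsilon_tu_i,\ \mu_0),\qquad\qquad\text{(B)}\ \ (g_t,\beta_t)=(-p_t\epsilon_tu_i,\ \mu_j),$$
and sets
$$f_t(x)=\langle g_t,x-\hat x_t\rangle+2\beta_t\langle g_t,x-\hat x_t\rangle^2.$$

On $\Omega$, the gradient of $f_t$ is $g_t$ times a factor in $[\frac34,\frac54]$. Since $(\frac54)^2\le2$, the loss is $\beta_t$-convex. The error is zero under (A) and has norm at most $2\epsilon_t$ under (B). So every play is admissible.

Write $\nabla f_t(\theta_t)=\zeta_tu_i$. The two possible values of $\zeta_t$ satisfy
$$\zeta^A\in[\tfrac34,\tfrac54]\,\epsilon_t,\qquad-\zeta^B\in[\tfrac34,\tfrac54]\,p_t\epsilon_t.$$
The adversary chooses (A) with probability $|\zeta^B|/(\zeta^A+|\zeta^B|)\le\frac53p_t$.

Let $\mathbb E_t$ denote expectation given the past and $\hat x_t$, and put $q_t=2\beta_t\|g_t\|^2$. Since $\mu_0\le1/\ell_i$ and $\mu_jp_t\le1/\ell_i$,
$$\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\zeta_t^2=\zeta^A|\zeta^B|\in[\sigma_t/2,\,2\sigma_t],\qquad\mathbb E_tq_t\le6\sigma_t/\ell_i.\tag{13}$$

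Finally, it sets $\theta_{t+1}=\theta_t-(\kappa\zeta_t/a_t)u_i$ with $\kappa=1/144$. This step has length at most $\frac54\kappa\sqrt{\ell_i/\lambda}\le D/4$. So $(\theta_t)$ is a martingale that stays in $\Omega$.

**The regret.** Compare with $x^*=\theta_{T+1}$. By (12) and (13),
$$\mathbb E\|x^*\|^2\le4\kappa^2\sum_i\ell_i/\lambda=4\kappa^2D^2.$$
If a listed round is inactive, then $\|x^*\|>D/4$. By Markov's inequality, each listed round is therefore active with probability at least $\frac12$.

In an active round, convexity and $\mathbb E_t\zeta_t=0$ give $\mathbb E_t[f_t(\hat x_t)-f_t(\theta_t)]\ge0$. With $\Delta=x_i^*-\theta_{t,i}$, we also have
$$f_t(\theta_t)-f_t(x^*)=-\zeta_t\Delta-q_t\Delta^2.$$
Given the history through the outcome of round $t$, the variable $\Delta$ has mean $-\kappa\zeta_t/a_t$. By (12) and (13), its second moment is at most
$$\frac{\kappa^2\zeta_t^2}{a_t^2}+\frac{4\kappa^2\ell_i}{a_t}\le\frac{6\kappa^2\ell_i}{a_t},$$
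where we used $\zeta_t^2\le2\lambda\ell_i$. Hence
$$\mathbb E_t[f_t(\hat x_t)-f_t(x^*)]\ge\Big(\frac\kappa2-36\kappa^2\Big)\frac{\sigma_t}{a_t}=\frac\kappa4\cdot\frac{\sigma_t}{a_t}.$$
Summing over rounds and using (12) and (11), we get $\mathbb E R(T)\ge\kappa U/32\ge\kappa\Phi^*/128$. ∎

For constant curvature ($m=1$, $\mu_0=\mu_1=\beta>0$, $E_1=E$), fact (5) gives
$$J_\beta(E/\lambda)\le J_\beta(\Lambda)+\operatorname{tr}\big(E(I+\beta\Lambda)^{-1}\big)/\lambda.$$
So the infimum in Corollary 5 is at most $2\Phi^*$, and it is the minimax rate for every error budget $E$.

**Corollary 9.** *Let $n=1$ and $\gamma=D=1$. Suppose that in each round either $e_t=0$ or $\beta_t=1/8$. The minimax regret is $\Theta(T^{1/3})$. If $\beta_t$ is instead announced before the learner plays, it is $O(\log T)$.*

*Proof.* Corollary 6 gives the upper bound $O(T^{1/3})$.

For the lower bound, take $\mu_0=0$, $\mu_1=1/8$ and $E_1=T$ in the construction above. Then $\lambda=\ell_1$ and $\ell_1^2(1+\ell_1/8)=T$. So $\lambda\ell_1\ge1/4$, and the schedule can consist of exactly $T$ rounds with $\epsilon_t=1/2$. Moreover, $U=\ell_1\log2=\Theta(T^{1/3})$.

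Now suppose $\beta_t$ is announced in advance. When $\beta_t<1/8$, the prediction is exact, and minimizing $\langle\tilde g_t,\cdot\rangle$ incurs no regret. Run Algorithm 1 on the remaining rounds and apply Corollary 5. ∎

For $H_t$-strongly convex losses, [11] bounds the regret in terms of $\sum_t\|e_t\|^2/H_{1:t}$, with $H_t$ reported after the play. The natural analogue for $\beta_t$-convex losses would be
$$\lambda D^2+\sum_te_t^\top\Big(\lambda I+\sum_{s\le t}\beta_se_se_s^\top\Big)^{-1}e_t.$$
With $\lambda=1$, this is $O(\log T)$ in the setting of Corollary 9. No algorithm can therefore guarantee it.

## 5 Composite Losses

Now the learner pays $f_t+\psi_t$, where the continuous convex function $\psi_t$ is known before round $t$. Regret is measured with these sums. The bounds of [11] are unaffected by such a term. For $\beta_t$-convex losses this is no longer true.

**Proposition 10.** *With one fixed affine term $\psi\ge0$, every learner can be forced to have expected regret at least $\sqrt{T/8}$, even though $\beta_t=\bar\beta$ in every mispredicted round.*

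*Proof.* Let $\Omega=[-1,1]$, $\gamma=1$, $\tilde g_t=1$ and $\psi(x)=(1-x)/2$. In each round a fair coin selects either $f_t(x)=x$ with $\beta_t=0$, or $f_t=0$ with $\beta_t=\bar\beta$.

Then $f_t(x)+\psi(x)=(1+\xi_tx)/2$ with independent uniform signs $\xi_t$. The expected regret is $\frac12\mathbb E|\sum_t\xi_t|\ge\sqrt{T/8}$, by Khintchine's inequality. ∎

The log-determinant bound does survive under constant curvature and bounded gradients. Assume $\|g_t\|,\|\tilde g_t\|\le G$. We pass the predictions through a matrix Widrow–Hoff filter and then use the composite update of [11].

> **Algorithm 2: Filtered Optimistic Mirror Descent with Composite Losses**
>
> **Input:** $\beta>0$, $G>0$ and $\lambda\ge2\beta G^2$.
>
> **Initialize:** $x_1\in\Omega$, $W_1=I$, $B_1=\lambda I$.
>
> **For** $t=1,2,\dots$:
>
> 1. Play $\hat x_t=\arg\min_{x\in\Omega}\ \langle W_t\tilde g_t,x\rangle+\psi_t(x)+\|x-x_t\|^2_{B_t}$ and observe $g_t$.
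> 2. Set $x_{t+1}=\arg\min_{x\in\Omega}\ \langle g_t,x\rangle+\psi_t(x)+\|x-x_t\|^2_{B_t}$.
> 3. Set $\bar e_t=g_t-W_t\tilde g_t$, $\ W_{t+1}=W_t+\bar e_t\tilde g_t^\top/G^2$, and $B_{t+1}=B_t+\frac\beta2g_tg_t^\top$.

In every direction, the filtered errors are dominated both by the original errors and by the gradients. The proof applies the potential argument of [3] one direction at a time.

**Lemma 11.** *The matrix $F_t=\sum_{s\le t}\bar e_s\bar e_s^\top$ satisfies*
$$F_t\preceq4\sum_{s\le t}e_se_s^\top\qquad\text{and}\qquad F_t\preceq4\sum_{s\le t}g_sg_s^\top+2G^2I.$$

*Proof.* Fix a vector $v$ and a matrix $W$. Put $z_s=(W_s-W)^\top v$, $\alpha_s=\langle v,\bar e_s\rangle$ and $\xi_s=\langle v,g_s-W\tilde g_s\rangle$.

Then $z_{s+1}=z_s+\alpha_s\tilde g_s/G^2$ and $\langle z_s,\tilde g_s\rangle=\xi_s-\alpha_s$. Hence
$$G^2\big(\|z_{s+1}\|^2-\|z_s\|^2\big)\le2\alpha_s\xi_s-\alpha_s^2\le2\xi_s^2-\tfrac12\alpha_s^2.$$
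Summing gives $\sum_s\alpha_s^2\le4\sum_s\xi_s^2+2G^2\|z_1\|^2$. The two claims follow by taking $W=I$ and $W=0$. ∎

**Theorem 12.** *If every $f_t$ is $\beta$-convex, the composite regret of Algorithm 2 is at most*
$$\lambda D^2+\frac4\beta\log\det\Big(I+\frac\beta\lambda E\Big).$$

*Proof.* Let $y_t=\hat x_t-x_{t+1}$. Adding the optimality inequalities of the two steps, tested at $x_{t+1}$ and $x^*$ respectively, gives
$$\langle g_t,\hat x_t-x^*\rangle+\psi_t(\hat x_t)-\psi_t(x^*)\le\langle\bar e_t,y_t\rangle-\|y_t\|^2_{B_t}+\|x^*-x_t\|^2_{B_t}-\|x^*-x_{t+1}\|^2_{B_t}.$$
Since $\beta G^2\le\lambda/2$,
$$\|x^*-x_{t+1}\|^2_{B_{t+1}-B_t}\le\beta\langle g_t,\hat x_t-x^*\rangle^2+\tfrac12\|y_t\|^2_{B_t}.$$
By (2), Young's inequality and telescoping, the regret is at most $\lambda D^2+\frac12\sum_t\|\bar e_t\|^2_{B_t^{-1}}$.

The second bound of Lemma 11 gives $F_t\preceq4\sum_{s<t}g_sg_s^\top+6G^2I$. Hence $\lambda I+\frac\beta4F_t\preceq2B_t$, and (3) yields
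$$\frac12\sum_t\|\bar e_t\|^2_{B_t^{-1}}\le\frac4\beta\log\det\Big(I+\frac\beta{4\lambda}F_T\Big).$$
The first bound of Lemma 11 gives $F_T\preceq4E$, which finishes the proof. ∎

## 6 Discussion

For exp-concave losses with predictions, the relevant dimension is that of the prediction errors. Formula (1) contains the square-root, cube-root and logarithmic regimes. Algorithm 1 attains it at every horizon without knowing the regime in advance. We have not optimized the constants.

As in [2, 11], the learner is told the curvature after each round. We have not proved Theorem 8 for noncommuting budgets at several curvature levels. We also do not know whether the gradient bound in Theorem 12 can be removed.

## Appendix A: Proofs

*Proof of Proposition 1.* The case $\beta=0$ is convexity, so let $\beta>0$. For a $\beta$-convex loss, combine (2) with the fact that $r\mapsto r-\beta r^2$ is increasing for $r\le1/(2\beta)$.

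In the exp-concave case, the tangent inequality for $\exp(-8\beta f)$ gives
$$8\beta\big(f(x)-f(u)\big)\le\log(1+y),\qquad y=8\beta\rho\in(-1,4].$$
The function $y-y^2/8-\log(1+y)$ vanishes at $0$ and has derivative $y\big(\frac1{1+y}-\frac14\big)$. It decreases on $(-1,0)$, increases on $(0,3)$, and decreases on $(3,4]$ to a positive value. So it is nonnegative on $(-1,4]$, which proves the claim. ∎

*Proof of Lemma 3.* Call a round *ordinary* if $\beta_t\ge b$ in step 5, and *closing* otherwise. A *phase* consists of all rounds that begin with the same floor $b$. It is a run of ordinary rounds followed by at most one closing round. Each floor is less than half the previous one, and every floor lies in $[\beta_{\min}/2,\bar\beta]$.

Fix a phase that meets $[\tau,T]$. Let $s$ be its first round in that interval. Let $r$ be its closing round, or $T+1$ if it has none. Then $A_t\succeq\lambda I$ for $s\le t\le r$.

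Let $P$ be the orthogonal projection onto the eigenspaces of $\Lambda$ whose eigenvalues $L$ satisfy $bL>1$, and let $Q=I-P$. Let $\Lambda'$ be $\Lambda$ with the eigenvalues satisfying $\beta_{\min}L>2$ replaced by zero, so that $Q\Lambda\preceq\Lambda'$. Define
$$S=\frac1\lambda\sum_{t\in\text{phase}}\|e_t\|^2_{(I+\beta_t\Lambda)^{-1}},\qquad K=J_b(P\Lambda)+2S,\qquad H=\lambda\operatorname{tr}\big(\Lambda'(A_s^{-1}-A_r^{-1})\big).$$
The sum defining $S$ includes any rounds of the phase before $\tau$. We will show that, summing over the rounds of the phase in $[\tau,T]$,
$$\sum d_t\le2K,\qquad\sum c_t\le5K+\tfrac34H.\tag{14}$$
Steps 1–3 assume $b>0$.

**Step 1: preliminary estimates.** Put $\Gamma_t=\log\det(I+C_t/\lambda)$. In an ordinary round, comparing eigenvalues gives
$$\frac b{\beta_t}(I+bP\Lambda)^{-1}\preceq2(I+\beta_t\Lambda)^{-1}.$$
Since $Q\preceq(I+bP\Lambda)^{-1}$, it follows that
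$$\operatorname{tr}(QC_r)\le\operatorname{tr}\big((I+bP\Lambda)^{-1}C_r\big)\le2b\lambda S.\tag{15}$$
By (5) and (15),
$$\Gamma_r\le\log\det(I+bP\Lambda+C_r/\lambda)\le bK.\tag{16}$$
Since $A_r\succeq\lambda I$, fact (5) also gives
$$\lambda\operatorname{tr}(A_r^{-1}-M_r^{-1})\le\operatorname{tr}\big(A_r(A_r^{-1}-M_r^{-1})\big)=\operatorname{tr}(C_rM_r^{-1})\le\Gamma_r\le bK.\tag{17}$$
Each eigenvalue selected by $P$ contributes at least $(\log2)/b$ to $J_b(P\Lambda)$, so
$$\operatorname{tr}P\le\tfrac32\,b\,J_b(P\Lambda).\tag{18}$$

**Step 2: the terms $d_t$.** Define
$$\Pi(A,C)=\log\det(A+C)-\log\det A=\log\det(I+C^{1/2}A^{-1}C^{1/2}).$$
This is nonnegative and nonincreasing in $A$. For $s\le t<r$, facts (3) and (9) give
$$\Pi(A_{t+1},C_t)-\Pi(A_t,C_t)\le\log\frac{1+\beta_t\|h_t\|^2_{M_t^{-1}}}{1+\beta_t\|h_t\|^2_{A_t^{-1}}}\le-\tfrac23\beta_td_t\le-\tfrac23b\,d_t.$$
Since $A_{t+1}\succeq\lambda I$, fact (3) also gives
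$$\Pi(A_{t+1},C_{t+1})-\Pi(A_{t+1},C_t)\le\Gamma_{t+1}-\Gamma_t.$$
Sum these inequalities and use $\Pi(A_s,C_s)\le\Gamma_s$ and (16). The result is $\sum_{t=s}^{r-1}d_t\le\frac32K$.

For a closing round, (17) gives
$$d_r\le4\gamma^2bK/\lambda\le4\gamma D\bar\beta K=K/2.$$
This proves the first half of (14).

**Step 3: the terms $c_t$.** Let $y_t=M_t^{-1}h_t$. For $s\le t<r$ we have $M_{t+1}\succeq M_t+\beta_th_th_t^\top$. So (4) and (9) give
$$\beta_ty_ty_t^\top\preceq\tfrac32\big(M_t^{-1}-M_{t+1}^{-1}\big).\tag{19}$$

Let $Z_t=\lambda I+PC_{t+1}P$, and split $\langle y_t,e_t\rangle=\langle Qy_t,e_t\rangle+\langle Py_t,Pe_t\rangle$. Young's inequality gives
$$\langle Qy_t,e_t\rangle\le\frac\lambda2\|y_t\|^2+\frac{\lambda\beta_t}2\|y_t\|^2_{Q\Lambda}+\frac1{2\lambda}\|e_t\|^2_{(I+\beta_t\Lambda)^{-1}},$$
$$\langle Py_t,Pe_t\rangle\le\frac b{\beta_t}\|Pe_t\|^2_{Z_t^{-1}}+\frac{\beta_t}{4b}\|Py_t\|^2_{Z_t}.$$
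Since $\|h_t\|^2_{M_t^{-1}}=\|y_t\|^2_{M_t}\ge\lambda\|y_t\|^2$, we obtain
$$c_t\le\underbrace{\frac{\lambda\beta_t}2\|y_t\|^2_{Q\Lambda}+\frac1{2\lambda}\|e_t\|^2_{(I+\beta_t\Lambda)^{-1}}}_{\text{(i)}}+\underbrace{\frac b{\beta_t}\|Pe_t\|^2_{Z_t^{-1}}}_{\text{(ii)}}+\underbrace{\frac{\beta_t}{4b}\|Py_t\|^2_{Z_t}}_{\text{(iii)}}.$$
We sum each part over $s\le t<r$.

*Part (i).* We have $M_s^{-1}-M_r^{-1}\preceq(A_s^{-1}-A_r^{-1})+(A_r^{-1}-M_r^{-1})$. Use $Q\Lambda\preceq\Lambda'$ on the first difference and $Q\Lambda\preceq I/b$ on the second. By (19) and (17), the sum is at most
$$\tfrac34H+\tfrac34K+\tfrac12S\le\tfrac34H+K.$$

*Part (ii).* By (3), the sum is at most $\frac1b\log\det(I+PC_rP/\lambda)$. This equals $\frac1b\log\det(I+C_r^{1/2}PC_r^{1/2}/\lambda)$, which is at most $\Gamma_r/b\le K$.

*Part (iii).* Writing $Py_t=y_t-Qy_t$ and using $C_{t+1}\preceq C_r$, we get
$$\|Py_t\|^2_{Z_t}\le y_t^\top(\lambda P+2QC_rQ)y_t+2\|y_t\|^2_{C_{t+1}}.$$
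By (19), $\sum\beta_ty_ty_t^\top\preceq\frac3{2\lambda}I$. With (15) and (18), the first term therefore contributes at most
$$\frac3{8b}\Big(\operatorname{tr}P+\frac2\lambda\operatorname{tr}(QC_r)\Big)\le\frac34K.$$
For the second term, summation by parts gives
$$\sum_{t=s}^{r-1}\operatorname{tr}\big(C_{t+1}(M_t^{-1}-M_{t+1}^{-1})\big)\le\operatorname{tr}(C_sM_s^{-1})+\sum_{t=s}^{r-1}\frac{b^2}{\beta_t}\|e_t\|^2_{(\lambda I+C_t)^{-1}}.$$
The first term on the right is at most $\Gamma_s$ by (5). Each summand $w$ on the right is at most $b\gamma^2/\lambda_0\le\frac18$, so $w\le\frac98\log(1+w)=\frac98(\Gamma_{t+1}-\Gamma_t)$. The whole right side is thus at most $\frac98\Gamma_r$. By (19) and (16), the second term contributes at most
$$\frac1{4b}\cdot2\cdot\frac32\cdot\frac98\,\Gamma_r\le K.$$

*The closing round.* Here $\beta_r<b$, so $\|Qe_r\|^2\le2\|e_r\|^2_{(I+\beta_r\Lambda)^{-1}}$. Also $\|Pe_r\|^2/\lambda\le\gamma D\operatorname{tr}P\le\operatorname{tr}P/(8b)$. By (9) and (18),
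$$c_r\le\frac{\|e_r\|^2}{2\lambda}\le S+\frac3{32}J_b(P\Lambda)\le\frac K2.$$

These contributions total at most $\frac34H+\frac{17}4K$, which proves (14) for $b>0$.

If $b=0$, then $C_t=0$, $P=0$ and there is no closing round. So $d_t=0$, and only part (i) is present, with $M_t=A_t$. Thus (14) holds in this case too.

**Step 4: summing over phases.** By (7) and (14), each phase contributes at most $8K+\frac98H$ to $D^2\lambda_{\tau:T}$. Write $J=J_{\beta_{\min}}(\Lambda)$.

The values $S$ sum to at most $V(\Lambda)/\lambda$. Since $A_t$ is nondecreasing, the values $H$ sum to at most $\operatorname{tr}\Lambda'$. This is at most $2J$, because $x\le2\log(1+x)$ on $[0,2]$.

To sum the values $J_b(P\Lambda)$, fix an eigenvalue $L$ of $\Lambda$. List the floors with $bL>1$ in increasing order as $b_0<b_1<\cdots$, so that $b_k\ge2^kb_0$. For $x\ge1$ we have $\log(1+2^kx)\le(k+1)\log(1+x)$. Hence
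$$\sum_kJ_{b_k}(L)\le J_{b_0}(L)\sum_{k\ge0}\frac{k+1}{2^k}=4J_{b_0}(L)\le8J_{\beta_{\min}}(L).$$
So the values $J_b(P\Lambda)$ sum to at most $8J$. Altogether,
$$D^2\lambda_{\tau:T}\le8\Big(8J+\frac{2V(\Lambda)}\lambda\Big)+\frac94J\le\frac{16V(\Lambda)}\lambda+67J.\qquad∎$$
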